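# Sharp Convergence Conditions and Worst-Case Rates for One-Step One-Shot Design Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In one-step one-shot optimization a contractive state solver, its adjoint and a preconditioned design correction are advanced together. Griewank derived necessary conditions on the preconditioner from the real eigenvalues of this iteration. We account for all eigenvalues. The analysis is local, assumes second order sufficiency, and concerns constant symmetric preconditioners. It gives a necessary and sufficient condition for all preconditioners above a given positive semidefinite matrix to yield a spectral radius below one.

The main result concerns the speed of convergence. Let the solver have contraction factor at most $\rho$, and let the Lagrangian Hessian be positive definite with condition number at most $\kappa>1$. If $\rho\ge 4/5$ or $\kappa\ge17$, the best convergence factor that can be guaranteed is exactly $\sqrt{1-4\kappa(1-\rho)^2/(1+\kappa)^2}$. A scaled projected Hessian attains it on every such problem, and on some of them no preconditioner does better.

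If indefinite Lagrangian Hessians are admitted, we determine the distance of the optimal worst-case factor from one up to an absolute constant. For positive definite ones we also find the exact worst-case factor of a sequential multi-step variant.

**Keywords:** One-shot optimization, Projected Hessian, Adjoint iteration, Spectral radius, Retardation factor

## 1 Introduction

We consider design problems whose state equation is available as a fixed point solver,

$$\mathbf{Min}\ f(y,u)\quad\text{s.t.}\quad y=G(y,u),\qquad x=(y,u)\in\mathbb R^n\times\mathbb R^m ,$$

with $f$ and $G$ twice continuously differentiable. Let $\bar y$ be the row vector of multipliers and $N(y,\bar y,u)\equiv\bar y\,G(y,u)+f(y,u)$. The one-step one-shot method of Griewank [8] is

$$\begin{aligned}y_{k+1}&=G(y_k,u_k),\\ \bar y_{k+1}&=N_y(y_k,\bar y_k,u_k),\\ u_{k+1}&=u_k-H_*^{-1}N_u(y_k,\bar y_k,u_k)^T .\end{aligned}\tag{1}$$

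The preconditioner $H_*$ is always real, symmetric and nonsingular.

From now on all derivatives are evaluated at a fixed KKT point, and $R(H_*)$ denotes the spectral radius of the Jacobian of (1) at that point. If $R(H_*)<1$, the iteration converges locally with R-factor at most $R(H_*)$, by Ostrowski's theorem [10, §10.1].

The analysis rests on the projected Hessians introduced in [8],

$$H(\lambda)\equiv W(\lambda)^TN_{xx}W(\lambda),\qquad W(\lambda)\equiv\begin{bmatrix}Z(\lambda)\\ I\end{bmatrix},\qquad Z(\lambda)\equiv(\lambda I-G_y)^{-1}G_u .\tag{2}$$

In particular $H(1)$ is the reduced Hessian. Throughout we assume contractivity in the Euclidean norm and second order sufficiency,

$$\|G_y\|\le\rho,\qquad 0<\rho<1,\qquad H(1)\succ0 ,\tag{3}$$

and we abbreviate $\delta\equiv1-\rho$. The matrix $G_y$ need not be normal or diagonalizable.

### Related Work

Proposition 3 of [8] shows that $R(H_*)<1$ requires

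$$H_*\succ0\qquad\text{and}\qquad H_*\succeq\tfrac12H(-1).\tag{4}$$

That paper leaves complex eigenvalues untreated, even for $N_{xx}\succ0$. It closes by asking how the best achievable rate of one-shot schemes is related to $\rho$.

Hamdi and Griewank [9] chose the preconditioner so that the step descends on a doubly augmented Lagrangian. This approach was developed further in [7, 3] and recently extended to inequality constraints [6]. Bosse, Lehmann and Griewank [4] bounded the spectral radius of cycles in which the three kinds of step are taken in sequence.

Closest to our eigenvalue analysis is the work of Bonazzoli, Haddar and Vu [1, 2]. They treat linear inverse problems with $H_*=I/\alpha$ and exclude unstable complex eigenvalues for explicit step sizes $\alpha$, which in the one-step case are of order $\delta^4$. Their conditions are sufficient ones, except in the scalar case, which they characterize exactly. We are not aware of an earlier determination of the optimal worst-case rate of (1).

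### Convergence and Retardation

Proposition 3 below completes (4) to an exact criterion. It describes all $H_0\succeq0$ for which $H_*\succ H_0$ guarantees $R(H_*)<1$, and it needs no assumption beyond (3).

For $\kappa>1$ let $\mathcal P(\rho,\kappa)$ be the class of problems that satisfy (3) and have $N_{xx}\succ0$ with condition number at most $\kappa$. Our main result, Proposition 5, states that

$$\max_{\mathcal P(\rho,\kappa)}\ \inf_{H_*}\ R(H_*)\;=\;r_*\;\equiv\;\sqrt{1-\frac{4\kappa}{(1+\kappa)^2}\,(1-\rho)^2}\tag{5}$$

whenever

$$\rho\ge4/5\qquad\text{or}\qquad\kappa\ge17 .\tag{6}$$

The factor $r_*$ is attained by $H_*=H(r_*)/(1-r_*)$. Condition (6) covers the slow solvers for which (1) was designed.

A central aim in this field is to keep the *retardation factor* $\ln\rho/\ln R(H_*)$ bounded [7]. By (5), its optimal worst-case value for (1) grows like $(1+\kappa)^2/(2\kappa\delta)$ as $\rho\to1$.

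## 2 Eigenvalues of the Coupled Iteration

The Jacobian of (1) is

$$\begin{bmatrix}G_y&0&G_u\\ N_{yy}&G_y^T&N_{yu}\\ -H_*^{-1}N_{uy}&-H_*^{-1}G_u^T&I-H_*^{-1}N_{uu}\end{bmatrix}.$$

Eliminating the first two block rows, as in [8, Proposition 2], shows that a number $\lambda$ with $|\lambda|>\rho$ is an eigenvalue exactly when

$$M(\lambda)\equiv(\lambda-1)H_*+H(\lambda)\quad\text{is singular.}\tag{7}$$

For nonreal $\lambda$ this matrix is complex symmetric. Any complex $Q=Q^T$ satisfies

$$v^HQv=a^TQa+b^TQb\qquad\text{for } v=a+ib,\quad a,b\in\mathbb R^m .\tag{8}$$

Hence $Q$ is nonsingular if its entrywise real part is positive definite.

### Conditions for a Prescribed Rate

For $\rho<r\le1$ define

$$\Phi_r(\lambda)\equiv\frac{H(\lambda)-H(r)}{r-\lambda},\qquad E_r(\lambda)\equiv H(r)+2r\operatorname{Re}\Phi_r(\lambda).$$

The function $\Phi_r$ is analytic for $|\lambda|>\rho$ and vanishes at infinity. Moreover

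$$M(\lambda)=(\lambda-r)\,[H_*-\Phi_r(\lambda)]+M(r).\tag{9}$$

Since $E_r(-r)=H(-r)$, the sufficient condition below extends the necessary one from the point $-r$ to the whole circle $|\lambda|=r$.

**Proposition 1.** *Let $\rho<r\le1$.*

*(i) If $R(H_*)<r$, then $H_*\succ0$, $\ H(-r)\prec(1+r)H_*$ and $(1-r)H_*\prec H(r)$.*

*(ii) If $H_*\succ0$, $\ E_r(\lambda)\preceq(1+r)H_*$ for all $|\lambda|=r$, and $(1-r)H_*\preceq H(r)$, then $R(H_*)\le r$.*

*Proof.* Part (i) is the argument of [8] with $\pm r$ in place of $\pm1$. On each of the rays $\lambda\ge r$ and $\lambda\le-r$ the real symmetric matrix $M(\lambda)$ is nonsingular and so has constant inertia. It is positive definite on the first ray, because $M(1)=H(1)$. As $M(\lambda)/\lambda\to H_*$, we get $H_*\succ0$, and therefore $M(\lambda)\prec0$ on the second ray. Now put $\lambda=\pm r$.

For (ii) we use a positive real argument of the kind familiar from the circle criterion in control theory. By (9) we have for $|\lambda|>r$

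$$2r\operatorname{Re}\frac{M(\lambda)}{\lambda-r}=\big[(1+r)H_*-E_r(\lambda)\big]+\frac{|\lambda|^2-r^2}{|\lambda-r|^2}\,M(r).$$

Fix a real $a\ne0$. The quadratic form of the bracket at $a$ is harmonic for $|\lambda|>\rho$, including infinity. It is nonnegative on $|\lambda|=r$ and hence also outside this circle. Since $M(r)\succeq0$, the harmonic function $\operatorname{Re}\,[a^TM(\lambda)a/(\lambda-r)]$ is nonnegative for $|\lambda|>r$. It tends to $a^TH_*a>0$ at infinity, so it is strictly positive by the minimum principle. Thus $M(\lambda)$ is nonsingular for $|\lambda|>r$. ∎

To estimate $\Phi_r$, take $a\in\mathbb R^m$ and put

$$x=W(r)a=\begin{bmatrix}x_1\\ a\end{bmatrix},\qquad w=\begin{bmatrix}w_1\\0\end{bmatrix},\qquad w_1=(\lambda I-G_y)^{-1}x_1 .$$

The resolvent identity gives $W(\lambda)a=x+(r-\lambda)w$, so that

$$a^TH(r)a=x^TN_{xx}x,\qquad a^T\Phi_r(\lambda)a=2x^TN_{xx}w+(r-\lambda)\,w^TN_{xx}w .\tag{10}$$

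### The Damped Reduced Hessian

Even if $N_{xx}$ is indefinite, (3) provides a number $\kappa\ge1$ with

$$\kappa\;x^TN_{xx}x\ \ge\ \|N_{xx}\|\,\|x\|^2\qquad\text{for all }x\in\operatorname{range}W(1).\tag{11}$$

**Proposition 2.** *If (11) holds and $\beta\ge6\kappa/\delta^2$, then $R(\beta H(1))<1-1/(2\beta)$.*

*Proof.* Put $r_0=1-1/(2\beta)$ and $\varepsilon=r_0-\rho\ge11\delta/12$. We apply (10) with $r=1$ and $|\lambda|=r_0$, where $\|w\|\le\|x\|/\varepsilon$. This gives

$$|a^T\Phi_1(\lambda)a|\le\frac{4\kappa}{\varepsilon^2}\,a^TH(1)a\le\frac{5\beta}{6}\,a^TH(1)a .$$

By the maximum principle the bound holds for all $|\lambda|\ge r_0$.

Suppose that $M(\lambda)v=0$ with $v\neq0$ and $|\lambda|\ge r_0$. By (8) the quotient $\varphi=v^H\Phi_1(\lambda)v/v^HH(1)v$ satisfies $|\varphi|\le5\beta/6$, and (9) gives $1-\lambda=1/(\beta-\varphi)$. Hence $\lambda$ lies in the disc with real diameter $[1-6/\beta,\ 1-6/(11\beta)]\subset[0,r_0)$. This contradicts $|\lambda|\ge r_0$. ∎

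## 3 Necessary and Sufficient Condition on $H_*$

Condition (4) asks that $H_*$ be large enough, so it is natural to seek all lower bounds that guarantee $R(H_*)<1$. Checking a single matrix does not suffice, because enlarging a successful preconditioner can cause divergence, as Section 6 shows. The following lemma reduces the question to real design directions.

**Lemma 1.** *Let $Q=Q^T\in\mathbb C^{m\times m}$. There is a real symmetric $\Delta\succ0$ with $\det(Q-\Delta)=0$ if and only if $a^TQa$ is real and positive for some $a\in\mathbb R^m$.*

*Proof.* Write $Q=P+iS$ with real $P$ and $S$. Suppose that $Qv=\Delta v$ with $v=a+ib\neq0$. By (8) the sum $a^TQa+b^TQb$ is real and positive, so $a^TSa=-b^TSb$. As $\phi$ runs from $0$ to $\pi/2$, the real part of $e^{i\phi}v$ moves from $a$ to $-b$. After a suitable rotation of $v$ we may therefore assume $a^TSa=b^TSb=0$. Then $a^TQa$ and $b^TQb$ are real, and one of them is positive. This step is a special case of Dines' convexity theorem [5].

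Conversely, let $a^TSa=0$ and $a^TPa>0$. If $X$ and $Y$ are real matrices with $X^TY$ symmetric positive definite, the block BFGS formula

$$\Delta=Y(X^TY)^{-1}Y^T+I-X(X^TX)^{-1}X^T$$

defines a matrix $\Delta\succ0$ with $\Delta X=Y$. If $Sa=0$, we take $X=a$ and $Y=Pa$ and obtain $\Delta a=Qa$.

Otherwise let $b=Sa+ta$, where $t$ is chosen such that $b^TSb=a^TS^3a+2t\|Sa\|^2=0$. For $X=[a,\ \varepsilon b]$ and $Y=[Pa-\varepsilon Sb,\ Sa+\varepsilon Pb]$ we find

$$X^TY=\begin{bmatrix}a^TPa-\varepsilon\|Sa\|^2&\varepsilon\,a^TPb\\ \varepsilon\,a^TPb&\varepsilon\|Sa\|^2+\varepsilon^2b^TPb\end{bmatrix}.$$

This is positive definite for small $\varepsilon>0$, and $\Delta X=Y$ means $(Q-\Delta)(a+i\varepsilon b)=0$. ∎

**Proposition 3.** *Let $H_0\succeq0$ and $K(\lambda)\equiv H(\lambda)/(1-\lambda)$. Then $R(H_*)<1$ for all $H_*\succ H_0$ if and only if*

$$a^TK(\lambda)a\le a^TH_0a\tag{12}$$

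*for all $a\in\mathbb R^m$ and all $\lambda\neq1$ with $|\lambda|=1$ for which the left side is real.*

*Proof.* The matrix $M(1)=H(1)$ is nonsingular, and $M(\lambda)=(1-\lambda)(K(\lambda)-H_*)$ elsewhere on the unit circle. By Lemma 1 with $Q=K(\lambda)-H_0$, condition (12) holds exactly when no $H_*\succ H_0$ produces an eigenvalue of modulus one. This proves necessity.

If (12) holds, the number of eigenvalues outside the unit disc is constant on the convex set $\{H_*\succ H_0\}$. This set contains $\beta H(1)$ for large $\beta$, so the number is zero by Proposition 2. ∎

At $\lambda=-1$ the left side of (12) is always real, and we recover $H_0\succeq\frac12H(-1)$. The other points of the circle supply what is missing from (4). For $m=1$ the criterion is the classical Nyquist gain margin. Related multiplier conditions for general feedback systems can be found in [12].

In particular, $H_0\succeq\operatorname{Re}K(\lambda)=\frac12E_1(\lambda)$ on the unit circle implies (12). We apply this to the setting of [1], where $N_{yu}=0$, $N_{uu}=0$ and $H_*=I/\alpha$. With $C=\|N_{yy}\|\,\|G_u\|^2$ the Neumann series gives $H(\lambda)=\sum_{j\ge2}C_j\lambda^{-j}$, where the $C_j$ are real and $\|C_j\|\le C(j-1)\rho^{j-2}$. For $\lambda=e^{i\theta}$ we have

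$$\left|\operatorname{Re}\frac{\lambda^{-j}}{1-\lambda}\right|=\left|\frac{\sin((j+\frac12)\theta)}{2\sin(\theta/2)}\right|\le j+\tfrac12 .$$

Summation yields $\|\operatorname{Re}K\|\le C(4+\delta)/(2\delta^3)$, so the iteration converges for

$$0<\alpha\,C<2\delta^3/(4+\delta).$$

The corresponding bound in [1, Proposition 3.8 and Theorem 3.14] is at most $\delta^4/(4\rho^2)$.

## 4 The Optimal Preconditioner and its Rate

We now turn to the class $\mathcal P(\rho,\kappa)$. Every admissible triple $(G_y,G_u,N_{xx})$ arises from a linear $G$ and a quadratic $f$, so we may specify problems by such triples. Put $\|v\|_N^2\equiv v^HN_{xx}v$ and

$$\gamma\equiv\frac{\kappa+1}{2\sqrt\kappa},\qquad \eta\equiv\sqrt{\gamma^2-1},\qquad N_0\equiv\begin{bmatrix}\gamma&-\eta\\-\eta&\gamma\end{bmatrix}.$$

The eigenvalues of $N_0$ are $\gamma\pm\eta=\kappa^{\pm1/2}$, and $r_*^2=1-\delta^2/\gamma^2$.

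The solver contracts in the Euclidean norm, whereas the projected Hessians involve $\|\cdot\|_N$. We pass from one to the other by a sharp inequality of Kantorovich–Wielandt type, proved by the S-procedure. For $c\in\mathbb C$ and $d>0$ let

$$s(c,d)\equiv\gamma d+\sqrt{|c|^2+\eta^2d^2},\quad\text{the larger root of}\quad s^2-2\gamma d\,s=|c|^2-d^2 .\tag{13}$$

**Lemma 2.** *(i) If complex vectors satisfy $\|v-cx\|\le d\|x\|$, then $\|v\|_N\le s(c,d)\|x\|_N$.*

*(ii) If $c$ is real and $T=\operatorname{diag}(c-d,\,c+d)$, there is an $x\in\mathbb R^2$ with both components nonzero such that $(Tx)^TN_0(Tx)=s(c,d)^2\,x^TN_0x$.*

*Proof.* (i) Scale $N_{xx}$ so that its eigenvalues $\nu$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Then $\nu^2+1\le2\gamma\nu$. Let $z=v-cx$ and $\tau>s(c,d)$. In an orthonormal eigenbasis of $N_{xx}$ the expression

$$\tau^2\|x\|_N^2-\|cx+z\|_N^2-\frac\tau d\big(d^2\|x\|^2-\|z\|^2\big)$$

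is a sum of Hermitian forms in the coordinate pairs $(x_j,z_j)$, with matrices

$$\begin{bmatrix}\nu(\tau^2-|c|^2)-\tau d&-\nu\bar c\\-\nu c&\tau/d-\nu\end{bmatrix}.$$

The last diagonal entry is positive, since $\tau/d>\gamma+\eta\ge\nu$. The determinant equals

$$\frac{\nu\tau}{d}\big(\tau^2-|c|^2+d^2\big)-\tau^2(\nu^2+1)\ \ge\ \tau^2(2\gamma\nu-\nu^2-1)\ \ge\ 0 .$$

The expression is therefore nonnegative, and $\|z\|\le d\|x\|$ gives $\|v\|_N\le\tau\|x\|_N$. Now let $\tau$ decrease to $s(c,d)$.

(ii) With $s=s(c,d)$, the matrix $s^2N_0-TN_0T$ has determinant $(s^2-c^2+d^2)^2-4\gamma^2d^2s^2=0$. Its off-diagonal entry is $-2\eta\gamma ds\ne0$, so its null vector has no zero component. ∎

For $\rho<r\le1$ put $g=r/(r-\rho)$ and

$$s_r\equiv s(1-g,\,g)=\frac{\gamma r+\sqrt{\rho^2+\eta^2r^2}}{r-\rho},\qquad\text{so that}\quad s_r^2-1=2g\,(\gamma s_r-1).\tag{14}$$

The next result is the key estimate. It says that, in the worst case over the class, no point of the circle $|\lambda|=r$ is more restrictive than $-r$.

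**Proposition 4.** *Let $\rho<r\le1$.*

*(i) Under (6), every problem in $\mathcal P(\rho,\kappa)$ satisfies $E_r(\lambda)\preceq s_r^2H(r)$ for all $|\lambda|=r$.*

*(ii) For all $n,m\ge1$, with or without (6), some problem in $\mathcal P(\rho,\kappa)$ satisfies $a^TH(-r)a=s_r^2\,a^TH(r)a$ for some real $a\neq0$.*

*Proof.* (i) By continuity we may assume $\lambda=re^{i\theta}$ with $0<\theta<2\pi$. Then $|r-\lambda|=2rt$ with $t=\sin(\theta/2)\in(0,1]$. Take $x$ and $w$ as in (10) and put $v=x+2rt\,w$. Since $x$ is real and $|w^TN_{xx}w|\le\|w\|_N^2$, we obtain from (10)

$$2rt\,\operatorname{Re}\,a^T\Phi_r(\lambda)a\ \le\ \|v\|_N^2-\|x\|_N^2 .\tag{15}$$

Next we locate $v$. From $w^Hx=w_1^H(\lambda I-G_y)w_1$ it follows that $\operatorname{Re}(e^{-i\theta}w^Hx)\ge(r-\rho)\|w\|^2$. Equivalently,

$$\|2(r-\rho)w-e^{-i\theta}x\|\le\|x\| .$$

Multiplication by $gt$ gives $\|v-cx\|\le d\|x\|$, where

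$$d=gt,\qquad c=1+de^{-i\theta},\qquad |c|^2-d^2=1+2d\,(1-2t^2).$$

We claim that $s(c,d)\le\tau\equiv\sqrt{1+t(s_r^2-1)}$. We have $\tau\ge ts_r\ge\gamma d$, so by (13) it suffices to show $\tau^2-2\gamma d\tau\ge|c|^2-d^2$. After division by $2d$ this reads

$$\psi(t)\equiv\gamma\sqrt{1+t(s_r^2-1)}+1-2t^2\ \le\ \frac{s_r^2-1}{2g}.$$

By (14) equality holds at $t=1$. The function $\psi$ is concave, so it remains to check that

$$\psi'(1)=\tfrac12\gamma\,(s_r-1/s_r)-4\ \ge\ 0 .$$

If $\rho\ge4/5$, this follows from $s_r\ge(r+\rho)/(r-\rho)\ge9$. If $\kappa\ge17$, it follows from $s_r\ge\sqrt\kappa$, which gives $\gamma(s_r-1/s_r)\ge(\kappa-1/\kappa)/2>8$. The claim is proved.

By Lemma 2(i) the right side of (15) is now at most $t(s_r^2-1)\,a^TH(r)a$. Dividing by $t$ and adding $a^TH(r)a$ yields the assertion.

(ii) For $n=m=1$ take $G_y=-\rho$ and $N_{xx}=N_0$. Then $W(-r)=TW(r)$ with $T=\operatorname{diag}(1-2g,\,1)$, which is the matrix of Lemma 2(ii) for $c=1-g$ and $d=g$. Choose $G_u$ such that $W(r)=(G_u/(r+\rho),\,1)^T$ is a multiple of the vector provided there. In higher dimensions pad $G_y$ and $G_u$ with zeros and $N_{xx}$ with an identity, and let $a$ be the first unit vector. ∎

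**Proposition 5 (Main result).** *Let $\kappa>1$, and assume (6) in parts (i) and (iii).*

*(i) For every problem in $\mathcal P(\rho,\kappa)$ and every $r\in[r_*,1)$ the range*

$$\frac{s_r^2}{1+r}\,H(r)\ \preceq\ H_*\ \preceq\ \frac1{1-r}\,H(r)$$

*is nonempty, and all its members satisfy $R(H_*)\le r$. Its upper end satisfies $R(H_*)=r$.*

*(ii) For all $n,m\ge1$ there is a problem in $\mathcal P(\rho,\kappa)$ on which $R(H_*)\ge r_*$ for every $H_*$.*

*(iii) For $\alpha>0$, the choice $H_*=H(1)/\alpha$ gives $R(H_*)<1$ throughout $\mathcal P(\rho,\kappa)$ if and only if*

$$\alpha<\frac{2}{s_1^2}=\frac{2(1-\rho)^2}{\big(\gamma+\sqrt{\rho^2+\eta^2}\big)^2}.$$

*Proof.* Let $r_*\le r<1$ and $\sigma=\sqrt{(1+r)/(1-r)}$. Note that $r^2>1-\delta^2>\rho$, and in particular $r>\rho$. By (14), $s_r$ is the larger root of

$$p(s)=(r-\rho)s^2-2\gamma r\,s+r+\rho .$$

Substitution gives

$$(1-r)\,p(\sigma)=2r\big(\delta-\gamma\sqrt{1-r^2}\big)\ \ge\ 0,$$

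with equality for $r=r_*$. The inequality $r^2>\rho$ is equivalent to $\sigma^2>(r+\rho)/(r-\rho)$. The latter number is the product of the two positive roots of $p$, so $\sigma$ exceeds the smaller root. Consequently

$$s_r^2\le\frac{1+r}{1-r},\qquad\text{with equality for }r=r_* .\tag{16}$$

Thus the range in (i) is nonempty, and Propositions 4(i) and 1(ii) give $R(H_*)\le r$ on it. At its upper end $M(r)=0$, so $r$ is an eigenvalue.

For (ii) take the problem of Proposition 4(ii) with $r=r_*$. If $R(H_*)<r_*$, Proposition 1(i) gives

$$\frac{a^TH(-r_*)a}{1+r_*}<a^TH_*a<\frac{a^TH(r_*)a}{1-r_*}.$$

This is impossible, since the outer terms are equal by (16).

In (iii) sufficiency follows from Proposition 3 with $H_0=\frac12s_1^2H(1)$, because $\operatorname{Re}K=\frac12E_1\preceq H_0$ by Proposition 4(i). If $\alpha\ge2/s_1^2$, the problem of Proposition 4(ii) with $r=1$ violates the necessary condition $H(-1)\prec2H_*$. ∎

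Parts (i) and (ii) together prove (5).

### Consequences

*Indefinite Hessians.* The problem in Proposition 5(ii) satisfies (11), and $1-r_*\le\delta^2/\gamma^2\le4\delta^2/\kappa$. We combine this with Proposition 2. For all $\rho\in(0,1)$ and $\kappa>1$, the best value of $1-R(H_*)$ that can be guaranteed under (3) and (11) alone lies between $\delta^2/(12\kappa)$ and $4\delta^2/\kappa$.

*Monotone solvers.* The worst case is produced by the alternating mode $G_y=-\rho$, which supports the intuition offered in [8]. Suppose instead that a problem in $\mathcal P(\rho,\kappa)$ has $G_y=G_y^T\succeq0$. For $|\lambda|=r$ each eigenvalue $\mu$ of $G_y$ satisfies $|\lambda-\mu|\ge r-\mu$, and hence $|r-\lambda|\le2|\lambda-\mu|$. Then (10) gives

$$|a^T\Phi_r(\lambda)a|\le\frac{4\kappa}{r-\rho}\,a^TH(r)a .$$

By Proposition 1(ii), the preconditioner $H(r)/(1-r)$ achieves the factor $r=1-\delta/(4\kappa+1)$. For such solvers the retardation stays bounded as $\rho\to1$.

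*Evaluation.* The matrix $Z(r_*)$ is the limit of the iteration $r_*Z_{j+1}=G_yZ_j+G_u$, which contracts by the factor $\rho/r_*<\sqrt\rho$. This is the recursion used for $H(-1)$ in [8], with $-1$ replaced by $r_*$, and it has the same cost per step. A linear change of the design variables transforms $H(r_*)$ by congruence and leaves the resulting spectrum unchanged. Hence $\kappa$ may be measured in the most favorable design coordinates.

## 5 A Sequential Multi-Step Variant

The same technique gives the exact worst-case rate for a cycle of the sequential kind studied in [4],

$$\cdots\to[\mathbf{normal}]^l\to[\mathbf{adjoint}]^l\to\mathbf{optim}\to\cdots$$

Here the three assignments in (1) are executed $l$ times, $l$ times and once, always with the latest values.

Put $A=G_y^l$, $\ S=I+G_y+\dots+G_y^{l-1}$ and $q=\rho^l$. With $p$ denoting the transposed adjoint error, the linearized cycle is

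$$\begin{aligned}y^+&=Ay+SG_uu,\\ p^+&=A^Tp+S^T(N_{yy}y^++N_{yu}u),\\ u^+&=u-H_*^{-1}(N_{uy}y^++G_u^Tp^++N_{uu}u).\end{aligned}$$

Elimination shows that its eigenvalues with $|\lambda|>q$ are again described by (7), provided $Z(\lambda)$ in (2) is replaced by

$$\tilde Z(\lambda)=\lambda(\lambda I-A)^{-1}SG_u .$$

We call the resulting projected Hessian $\tilde H(\lambda)$. It is symmetric, real for real $\lambda$, and analytic for $|\lambda|>q$ including infinity, and $\tilde H(1)=H(1)$. Proposition 1 therefore holds for the cycle, with the same proof and with $q$ in place of $\rho$.

**Proposition 6.** *For any $0<\rho<1$, $\kappa>1$ and $l\ge1$ let*

$$r_l\equiv\sqrt{1-\omega^2},\qquad \omega\equiv\sqrt{1+\eta^2q^2}-\gamma q .$$

*On every problem in $\mathcal P(\rho,\kappa)$ the cycle with $H_*=\tilde H(r_l)/(1-r_l)$ has spectral radius $r_l$. For each $r<r_l$ there is a problem in the class on which every $H_*$ gives a spectral radius of at least $r$.*

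*Proof.* Let $q<r<1$ and $|\lambda|=r$. Formula (10) holds for $\tilde H$ with $x_1=\tilde Z(r)a$ and $w_1=r^{-1}A(\lambda I-A)^{-1}x_1$. Since $|r-\lambda|\le2r$, it gives $a^TE_r(\lambda)a\le\|v\|_N^2$ for $v=x+2rw$.

From $r\lambda w_1=A(x_1+rw_1)$ we get $r\|v-x\|\le q\|v+x\|$. Squaring and rearranging, we obtain $\|v-cx\|\le d\|x\|$ with

$$c=\frac{r^2+q^2}{r^2-q^2},\qquad d=\frac{2rq}{r^2-q^2},\qquad c^2-d^2=1 .$$

Lemma 2(i) yields $E_r(\lambda)\preceq s^2\tilde H(r)$, where $s=s(c,d)$ satisfies $s-1/s=2\gamma d$.

For $\sigma=\sqrt{(1+r)/(1-r)}$ we have $\sigma-1/\sigma=2r/\sqrt{1-r^2}$. Hence $s\le\sigma$ is equivalent to $2\gamma q\sqrt{1-r^2}\le r^2-q^2$. Since $\omega$ is the positive root of $\omega^2+2\gamma q\omega=1-q^2$, we have $q<r_l<1$, and $s\le\sigma$ holds exactly for $r\ge r_l$. Proposition 1(ii) and $M(r_l)=0$ now prove the first assertion.

For the second we may assume $q<r<r_l$, so that $s>\sigma$. Take $n=3$, $m=1$, $N_{xx}=\operatorname{diag}(N_0,1,1)$ and $G_y=\rho\operatorname{diag}(1,U)$, where $U$ is the plane rotation by $\pi/l$. Then $A=\operatorname{diag}(q,-q,-q)$ and

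$$\tilde Z(-r)=\operatorname{diag}(c-d,\ c+d,\ c+d)\,\tilde Z(r).$$

As $S$ is nonsingular, we can choose $G_u$ such that $\tilde Z(r)^T=(\mu x^T,0)$, with $x$ from Lemma 2(ii) and any $\mu>0$. As $\mu\to\infty$, the ratio $\tilde H(-r)/\tilde H(r)$ tends to $s^2>\sigma^2$. For large $\mu$ the inequalities of Proposition 1(i) are therefore incompatible. ∎

Since $1-\gamma q\le\omega\le1-q$, we have $\rho^l<r_l^2\le2\gamma\rho^l$. The optimal worst-case retardation $l\ln\rho/\ln r_l$ of this cycle thus always exceeds $2$, and it is at most $4$ as soon as $\rho^l\le1/(4\gamma^2)$.

## 6 Verification on Scalar Examples

Both examples concern (1) with $n=m=1$ and can be checked by hand.

First let $G_y=0.99$, $G_u=1$ and $N_{xx}=\operatorname{diag}(1,200)$. The characteristic equation is

$$(\lambda-1+200/H_*)(\lambda-0.99)^2=-1/H_* ,$$

and (4) holds for all $H_*\ge101$. For $H_*=200$ the only real root is $-t$, where $t(0.99+t)^2=1/200$ and thus $0<t<0.01$. The other two roots have modulus $0.99+t<1$, so the iteration converges. For $H_*=20000$ the equation becomes $(\lambda-0.99)^3=-1/20000$, and two of its roots have real part greater than $1.008$. Hence (4) is not sufficient, and shortening the design step can destroy convergence.

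Now let $\rho=4/5$ and $\kappa=4$, so that $\gamma=5/4$, $\eta=3/4$ and $r_*^2=609/625$. The problem of Proposition 5(ii) has $G_y=-4/5$, $G_u=209/75$ and $N_{xx}=N_0$. One finds

$$\frac{H(-r_*)}{1+r_*}=\frac{H(r_*)}{1-r_*}=\frac{2725}{18}.$$

For this value of $H_*$ the characteristic polynomial is $(\lambda^2-609/625)(\lambda+663/1090)$. At the optimum a monotone and an alternating mode thus decay at the same rate $r_*$.

### 6.1 Summary and Outlook

Under second order sufficiency we have characterized the lower bounds $H_0\succeq0$ on the preconditioner that guarantee a spectral radius below one for the one-step method. For positive definite Lagrangian Hessians, and under (6), the optimal worst-case factor is $r_*$. It is attained by the projected Hessian $H(r_*)$ divided by $1-r_*$. On an individual problem another preconditioner may be faster.

We have not determined the exact factor when $\rho<4/5$ and $\kappa<17$, and some restriction of this kind is needed in (5). Indeed, take $n=m=1$, $G_y=0$, $G_u=2$ and $N_{xx}=I$. The Jacobian then has determinant $-4/H_*$ and trace $1-1/H_*$. This forces $R(H_*)>1/4$, whereas $r_*\to0$ as $\rho\to0$ and $\kappa\to1$.

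Also not determined here are the exact constant for indefinite Hessians and the rates of the multi-step schemes in [8] that repeat the coupled normal and adjoint step. Our lower bounds do not cover preconditioners that keep varying, or methods that correct the state with iterated sensitivities [11].
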